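\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Gn}{\mathbb{G}_n}

\title{The Null Distribution of a Test of Randomness\\ for Circular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutual independence of circular observations can be tested by comparing the degrees of a \textit{random circular arc graph} (RCAG) with their limiting law. Gehlot and Laha found this law and proved that the empirical distribution function of the degrees converges to it. Their test statistic, however, is a Hellinger distance between mass functions, and they left its null distribution open. We describe the degrees of an RCAG on $n$ vertices one value at a time. The numbers of vertices of each degree can be coupled with independent Poisson variables with expected total error $n^{1/2+o(1)}$, and the exponent is optimal. We then determine the asymptotic null distribution of the statistic. It converges to an explicit positive constant, with fluctuations of order $n^{-1/2}$ whose limit is not normal. Besides Gaussian terms, the limit contains an occupation functional of a Brownian bridge, which comes from the vertices of smallest degree.
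\end{abstract}

\section{Introduction}

Standard methods for directional data treat the observed angles as independent draws from one distribution. The classical tests of uniformity take this for granted, so a separate procedure is needed to check it. \citet{GL} proposed one. They pair $2n$ observations to form $n$ arcs and examine the intersection graph of the arcs. For independent observations from any continuous circular distribution, this graph has the same law.

Their main result (Theorem 2.7) says that the degree of a vertex, divided by $n$, has the limiting distribution function
\[
F^*(x)=\bigl(1-\sqrt{2(1-x)}\bigr)_+,\qquad x\le 1,
\]
which is their formula after simplification. Their Theorem 3.1 gives pointwise convergence in probability of the empirical distribution function $\hat F_n$ to $F^*$. Their degree distribution test (RCAG-DD) rejects randomness for large values of
\[
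HD=\frac1{\sqrt2}\sum_{d=1}^n\Bigl(\sqrt{\hat F_n(\tfrac dn)-\hat F_n(\tfrac{d-1}n)}-\sqrt{F^*(\tfrac dn)-F^*(\tfrac{d-1}n)}\Bigr)^2 .
\]
They regard the null distribution of $HD$ as apparently intractable, and they simulate a threshold for each sample size.

The related literature on degrees concerns cumulative counts. \citet{Sch} found the limiting degree law of random interval graphs, and \citet{DHJ} placed interval and circular arc graphs within graph limit theory. For graphs sampled from a graphon, \citet{BCL} proved convergence of the empirical degree distribution. \citet{DDS} obtained finite-dimensional Gaussian fluctuations for smooth dense graphons, and \citet{LL} recently proved a functional central limit theorem for sparse ones. Results of this kind do not determine even the limit of $HD$, since a typical term of $HD$ involves only a bounded number of vertices. For independent observations in sparse cells, such sums were treated by \citet{Mor} and \citet{Khm}. The degrees of an RCAG are far from independent: moving one arc changes a positive fraction of them by one, and so rearranges the ties among them.

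In this paper we prove two results under the hypothesis of randomness. Theorem \ref{thm:poisson} couples the numbers of vertices of each degree with independent Poisson variables, with expected total error at most $n^{1/2+\epsilon}$. It contains both theorems quoted above from \citet{GL}. Theorem \ref{thm:main}, our main result, states that
\[
\sqrt n\,\bigl(\sqrt2\,HD-q\bigr)\ \xrightarrow{d}\ \beta+\sigma Z+X+\Psi(W).
\]
Here $q\approx0.211$, $\beta\approx1.57$ and $\sigma\approx0.37$ are explicit constants, $(Z,X,W)$ is jointly Gaussian, and $\Psi$ is an explicit nonlinear functional of the process $W$. The limit is not normal. We know of no earlier limit theorem for $HD$.

The proofs reveal the endpoints in order around the circle. While an arc waits for its second endpoint, its prospective degree moves in unit steps. The rate at which a given degree is created can therefore be read off from the flow of arcs through that degree. Several tools are borrowed. Poisson approximation through compensators goes back to \citet{Mey} and \citet{Bro}. Removing a linear term from each summand is the device used by \citet{Mor}, and martingale methods for such sums are due to \citet{Khm}.

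Section \ref{sec:rcag} studies the degree counts of an RCAG. Section \ref{sec:test} derives the null distribution and the thresholds of the test. Section \ref{sec:num} evaluates the constants, and Section \ref{sec:conc} lists what remains open.

\section{Random Circular Arc Graphs}\label{sec:rcag}

\subsection{Basic Definitions and Tools}

Let $\Theta_1,\Phi_1,\dots,\Theta_n,\Phi_n$ be i.i.d.\ with a continuous circular distribution, and let $A_i$ be the anticlockwise arc from $\Theta_i$ to $\Phi_i$. The RCAG joins $i$ and $j$ when $A_i\cap A_j\neq\emptyset$. It depends only on the order of the endpoints, so we take them to be uniform on a circle $[0,1)$ of length one.

The \textit{gap} of $A_i$ is its complement. The gap length $L_i$ is uniform on $(0,1)$. If vertex $i$ has degree $d_i$, its \textit{level} is $D_i=n-1-d_i$, the number of arcs inside its gap. For $k\ge-1$ put
\[
N_k=\#\{i:D_i=k\},\qquad I_k=\Bigl[\sqrt{2(k+1)/n},\sqrt{2(k+2)/n}\Bigr],\qquad \mu_k=n\,|I_k\cap[0,1]| .
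\]
Thus $\mu_k/n$ is the mass that the test assigns to degree $n-1-k$, and
\begin{equation}\label{eq:Q}
\sqrt2\,n\,HD=Q_n:=\sum_{k=-1}^{n-2}\bigl(\sqrt{N_k}-\sqrt{\mu_k}\bigr)^2 .
\end{equation}
Let $\ell_k$ be the midpoint of $I_k$, and let $\lambda_k=1/\ell_k=n|I_k|$. Then $\mu_k=\lambda_k$ for $k\le n/2-2$, and $\mu_k=0$ for $k\ge n/2-1$. For $0\le k<n$,
\begin{equation}\label{eq:ell}
k+1\le n\ell_k^2/2\le k+2,\qquad 1/2\le\lambda_k\le\sqrt n .
\end{equation}

An event holds \textit{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. Following \citet{EKY}, we write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.o.p.\ for every $\epsilon>0$. The inequality is meant to hold simultaneously for all indices and times involved. When a time is called fixed, we only require the probability bound to be uniform in that time. Whenever we take expectations of such bounds, the variables have polynomially bounded moments, so the exceptional events are negligible. The letters $c,C$ denote positive absolute constants, and $\Poi(x)$ is a Poisson variable with mean $x$.

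We use three standard facts about martingales.
\begin{enumerate}[(M1)]
\item Let $N_k(t)$, $t\le1$, be finitely many counting processes in one filtration, with continuous compensators $\Lambda_k$ and no common jumps. On an extension of the probability space there are independent unit rate Poisson processes $\Pi_k$ with $N_k(t)=\Pi_k(\Lambda_k(t))$ \citep{Mey,BN}. The cited theorem assumes unbounded compensators, which we arrange by continuing each $N_k$ after time 1 as an independent Poisson process.
\item If a martingale $M$ starts at 0 and has jumps bounded by $a$, then $P(|M_t|\ge x\text{ and }\langle M\rangle_t\le b^2\text{ for some }t)\le2\exp(-x^2/2(ax+b^2))$ \citep{vdG}.
\item If martingales $M^n$ start at 0, have jumps bounded by constants tending to 0, and satisfy $\langle M^n\rangle_1\to v$ in probability for a constant $v$, then $M^n_1\xrightarrow{d}N(0,v)$ \citep[Chapter 5]{LS}.
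\end{enumerate}

\subsection{Level of an Arc}

Let $S_i<T_i$ be the two endpoints of $A_i$, read as numbers in $[0,1)$. The arc has \textit{type 1} if $A_i=[S_i,T_i]$, and \textit{type 2} if its gap is $(S_i,T_i)$. The arcs are then $n$ independent uniform points in two copies of the triangle $\{0<s<t<1\}$, one copy for each type. The total area is one. A \textit{polygon} is the intersection of one of these triangles with at most six open or closed half-planes.

\begin{lemma}\label{lem:count}
Simultaneously for all polygons $\mathcal Q$, the number of points in $\mathcal Q$ is $n|\mathcal Q|+O_\prec(1+\sqrt{n|\mathcal Q|})$.
\end{lemma}

\begin{proof}
By rounding the coefficients of the half-planes, we obtain a family of $n^{O(1)}$ polygons such that every $\mathcal Q$ lies between two members whose areas differ by at most $1/n$. Apply Bernstein's inequality to each member.
\end{proof}

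Think of $t\in[0,1]$ as time. Arc $i$ \textit{opens} at $S_i$ and \textit{closes} at $T_i$. Let $\cF_t$ record all the types, together with the openings and closings up to time $t$. An unopened arc opens at rate $2/(1-t)$, and an open arc closes at rate $1/(1-t)$. In other words, each pending endpoint arrives at rate $1/(1-t)$.

For an open arc, let $D_i(t)$ and $L_i(t)$ be the level and the gap length that it would have if it closed at time $t$. For type 1, $L_i(t)=1-t+S_i$ and
\begin{equation}\label{eq:D1}
D_i(t)=\#\{j\text{ of type 1}:T_j<S_i\text{ or }S_j>t\}+\#\{j\text{ of type 2}:S_j<S_i,\ T_j>t\}.
\end{equation}
For type 2, $L_i(t)=t-S_i$ and
\begin{equation}\label{eq:D2}
D_i(t)=\#\{j\text{ of type 1}:S_j>S_i,\ T_j\le t\}.
\end{equation}
These processes are adapted, and $D_i=D_i(T_i-)$. The level moves in unit steps, downwards for type 1 and upwards for type 2.

Let $R_i(t)$ count the pending endpoints whose arrival would move $D_i(t)$. For type 1, these belong to the unopened arcs of type 1 and to the open arcs of type 2 with $S_j<S_i$. For type 2, they belong to the open arcs of type 1 with $S_j>S_i$. At a given time, $D_i(t)$ and $R_i(t)$ are monotone in $S_i$ within each type. Moreover, the open arcs moved by a given endpoint are those of one type with $S_i$ in some interval. Finally, let $m_k(t)$ be the number of open arcs at level $k$ at time $t$.

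\begin{lemma}\label{lem:level}
The following bounds hold, where in (a) and (b) the arc $i$ is open and $k=D_i(t)$.
\begin{enumerate}[(a)]
\item $|\ell_k-L_i(t)|\prec n^{-1/2}$. In particular, $|\ell_{D_i}-L_i|\prec n^{-1/2}$.
\item $R_i(t)\prec1+n(1-t)\ell_k$. If $n(1-t)\ge1$, then $|R_i(t)-n(1-t)\ell_k|\prec\sqrt{n(1-t)}$.
\item Each arc spends time $\prec\lambda_k/n$ at level $k$, and $m_k(t)\prec1+(1-t)\lambda_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L_i(t)$. Formulas \eqref{eq:D1} and \eqref{eq:D2} count the points in at most three polygons of total area $L^2/2$. Lemma \ref{lem:count} and \eqref{eq:ell} give $|\ell_k^2-L^2|\prec n^{-1/2}(n^{-1/2}+L)$. Dividing by $\ell_k+L\ge n^{-1/2}+L$ proves (a). In the same way, $R_i(t)=n(1-t)L+O_\prec(1+\sqrt{n(1-t)L})$. With (a), this proves (b).

For (c), take two values of $(S_i,t)$ for the same type that differ in one coordinate and give the same level $k$. Let $L,L'$ be the corresponding lengths. The two counting regions are nested, and their difference contains no point, so $|L^2-L'^2|\prec1/n$. Hence $|L-L'|\prec n^{-1/2}$, and (a) then gives $\ell_k|L-L'|\prec1/n$. This bounds the time spent at level $k$. It also confines the opening times of the arcs of each type counted by $m_k(t)$ to an interval of length $\prec\lambda_k/n$. These arcs have $T_i>t$, so Lemma \ref{lem:count} bounds their number.
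\end{proof}

\subsection{Intensity of a Given Degree}

Let $N_k(t)$ count the arcs that have closed at level $k$ by time $t$. These processes have no common jumps, and their compensators are
\[
\Lambda_k(t)=\int_0^t\frac{m_k(u)}{1-u}\,du .
\]
Let $\tau_{ik}$ be the time at which arc $i$, while open, steps away from level $k$, with $\tau_{ik}=\infty$ if it never does. We compare $\Lambda_k$ with a weighted flow through level $k$ and with a deterministic function:
\[
K_k(t)=\frac{\lambda_k}{n}\sum_{i:\,\tau_{ik}\le t}\frac1{1-\tau_{ik}},\qquad
\bar\Lambda_k(t)=\lambda_k\bigl[(t-\ell_k)_++(t-1+\ell_k)_+\bigr].
\]
Note that $\bar\Lambda_k(1)=\lambda_k$ when $\ell_k\le1$. An open arc steps at rate $R_i(t)/(1-t)$. Hence the compensator of $K_k$ is $\Lambda_k-r_k$, where
\[
r_k(t)=\int_0^t\sum_{i\text{ open}:\,D_i(u)=k}e_i(u)\,\frac{du}{1-u},\qquad e_i(u)=1-\frac{\lambda_{D_i(u)}R_i(u)}{n(1-u)} .
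\]
Writing $M_k$ for the compensated version of $K_k$, we have
\begin{equation}\label{eq:flux}
\Lambda_k=K_k-M_k+r_k .
\end{equation}

\begin{proposition}\label{prop:comp}
Let $\omega_k(t)=\lambda_k^2n^{-1/2}+\lambda_k/(n(1-t))$. For $0\le k<n$ and $n(1-t)\ge\max(\lambda_k,n^{1/3})$,
\begin{enumerate}[(i)]
\item $|\Lambda_k(t)-K_k(t)|\prec\omega_k(t)$;
\item $|K_k(t)-\bar\Lambda_k(t)|\prec\omega_k(t)$, provided $k\le n/2-n^{1/2+\epsilon}$ for a fixed $\epsilon>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Divide $[0,t]$ into periods on which $y\le1-u\le2y$, where $y=2^j(1-t)$. Consider an arc that is at level $k$ during one such period. It has $T_i>1-2y$. By Lemma \ref{lem:level}(a), $S_i$ lies in an interval of length $y+O_\prec(n^{-1/2})$ determined by its type. There are therefore $\prec1+ny^2$ such arcs, and by Lemma \ref{lem:level}(c) each adds $\prec\lambda_k/(ny)$ to $\Lambda_k$. So $\Lambda_k$ grows by $\prec\lambda_k(y+1/(ny))$ during the period.

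Lemma \ref{lem:level}(b) gives $|e_i|\prec\lambda_k(ny)^{-1/2}$ for these arcs. Since $ny\ge n^{1/3}$,
\[
|r_k(t)|\prec\lambda_k^2\sum_y\bigl(\sqrt{y/n}+(ny)^{-3/2}\bigr)\prec\lambda_k^2n^{-1/2}.
\]
A jump of $M_k$ is at most the predictable quantity $\lambda_km_k(u-)/(ny)$, which is $\prec\lambda_k^2/n+\lambda_k/(ny)\le\omega_k(t)$. Also $1-e_i\prec1$, by Lemma \ref{lem:level}(b) and $ny\ge\lambda_k$. Therefore
\[
\langle M_k\rangle_t\prec\sum_y\Bigl(\frac{\lambda_k^2}n+\frac{\lambda_k}{ny}\Bigr)\lambda_k\Bigl(y+\frac1{ny}\Bigr)\prec\omega_k(t)^2 .
\]
Apply (M2) after switching $M_k$ off whenever the predictable bound on its jumps fails. This gives $\sup_{u\le t}|M_k(u)|\prec\omega_k(t)$. A union bound over $k$ and dyadic values of $1-t$, together with \eqref{eq:flux}, proves (i).

(ii) Let $c_1=1-\ell_k$ and $c_2=\ell_k$, and let $\rho=n^{-1/2+\epsilon'}$ with $\epsilon'>0$ arbitrarily small. We use Lemma \ref{lem:level}(a). Arcs of type 2 open at level 0, and w.o.p.\ all arcs of type 1 open above level $k$. Hence, w.o.p., every arc of type $p$ satisfies
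\[
u+\rho<S_i+c_p<T_i-\rho\ \Longrightarrow\ u<\tau_{ik}<\infty\ \Longrightarrow\ u-\rho<S_i+c_p<T_i+\rho .
\]
The two outer conditions define polygons of area $\frac12(1-u\vee c_p)^2+O(\rho(1-u)+\rho^2)$. By Lemma \ref{lem:count},
\[
\#\{i:u<\tau_{ik}<\infty\}=\frac n2\sum_{p=1}^2(1-u\vee c_p)^2+O_\prec\bigl(1+\sqrt n(1-u)\bigr).
\]
Integrate $-\lambda_k/(n(1-u))$ over $[0,t]$ against the differential of each side. The left side gives $K_k(t)$, and the main term gives $\bar\Lambda_k(t)$. After an integration by parts, the error is $\prec(\lambda_k/n)(\sqrt n+1/(1-t))\prec\omega_k(t)$.
\end{proof}

\subsection{Number of Vertices of a Given Degree}

We first record the mean. Put $\nu_k=\Gamma(k+\frac12)/(\sqrt2\,k!)$.

\begin{lemma}\label{lem:mean}
For $0\le k<n$ we have $EN_k\le C\lambda_k$ and $E[N_k-N_k(t)]\le2(1-t)EN_k$. Uniformly for $0\le k\le n/4$, $EN_k=\nu_k\sqrt n\,(1+O(1/n))$.
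\end{lemma}

\begin{proof}
Given $L_i$, the level $D_i$ is $\mathrm{Bin}(n-1,L_i^2/2)$. Thus
\[
EN_k=n\binom{n-1}k\int_0^{1/2}p^k(1-p)^{n-1-k}\frac{dp}{\sqrt{2p}} .
\]
Extending the integral to $[0,1]$ gives $\nu_k\,n!/\Gamma(n+\frac12)$, and the added part is exponentially small for $k\le n/4$. This proves the first and last claims. By rotation invariance, $D_i$ is independent of $\Theta_i$, and it is also independent of $\Phi_i$. Hence $P(D_i=k,\,T_i>t)\le2(1-t)P(D_i=k)$.
\end{proof}

From now on, the $\Pi_k$ are the Poisson processes that (M1) provides for the processes $N_k(t)$, $0\le k<n$.

\begin{theorem}\label{thm:poisson}
The independent Poisson variables $P_k=\Pi_k(\mu_k)$ satisfy the following for every $\epsilon>0$ and all large $n$.
\begin{enumerate}[(i)]
\item For $0\le k\le n/2-n^{1/2+\epsilon}$,
\[
E|N_k-P_k|\le\frac{n^{1/2+\epsilon}}{k+1}\qquad\text{and}\qquad|N_k-P_k|\prec1+\lambda_k^2n^{-1/2}.
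\]
\item $E\sum_{k=0}^{n-1}|N_k-P_k|\le n^{1/2+\epsilon}$.
\end{enumerate}
For every coupling with independent Poisson variables, whatever their means, the expectation in (ii) is at least $c\sqrt n$.
\end{theorem}

\begin{proof}
Let $t_0=1-n^{-1/2}$. Proposition \ref{prop:comp} gives $|\Lambda_k(t_0)-\lambda_k|\prec\lambda_k^2n^{-1/2}$. Put $\omega=\lambda_k^2n^{-1/2+\epsilon'}$ with $\epsilon'>0$ arbitrarily small. Then, w.o.p.,
\[
|N_k(t_0)-P_k|\le\Pi_k(\lambda_k+\omega)-\Pi_k((\lambda_k-\omega)_+),
\]
and the right side is Poisson with mean at most $2\omega$. By Lemma \ref{lem:mean}, $E[N_k-N_k(t_0)]\le C\lambda_kn^{-1/2}$. The arcs counted by $N_k-N_k(t_0)$ have $T_i>t_0$ and $|L_i-\ell_k|\prec n^{-1/2}$. They lie in two polygons of area $\prec1/n$, so there are $\prec1$ of them. Since $\lambda_k^2\le n/(k+1)$, part (i) follows.

For (ii), sum the bounds in (i). The levels within $n^{1/2+\epsilon}$ of $n/2$ contribute $O(n^{1/2+\epsilon})$ by Lemma \ref{lem:mean}. Higher levels have $P_k=0$, and w.o.p.\ they have $N_k=0$ by Lemma \ref{lem:level}(a). As $\epsilon$ is arbitrary, (ii) follows. Finally, $\sum_kN_k=n$, a sum of independent Poisson variables is Poisson, and $E|\Poi(x)-n|\ge c\sqrt n$ for all $x$.
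\end{proof}

\begin{remark}
Part (ii) and Kolmogorov's inequality give $\sup_x|\hat F_n(x)-F^*(x)|=O_P(n^{-1/2+\epsilon})$, which contains Theorems 2.7 and 3.1 of \citet{GL}. The theorem also answers local questions. By (i), any $n^{1/2-\epsilon}$ of the counts $N_k$ with $\epsilon n\le k\le(\frac12-\epsilon)n$ are within $o(1)$ of independent Poisson variables in total variation. By (ii), the number of distinct degrees is $n\int_0^1\ell(1-e^{-1/\ell})\,d\ell+O_P(n^{1/2+\epsilon})$, or about $0.39n$.
\end{remark}

\subsection{Largest and Smallest Degrees}

The two ends of the degree range need separate estimates, because each contributes a term of order $\sqrt n$ to $Q_n$. We begin with the largest degrees.

\begin{lemma}\label{lem:top}
Uniformly for $0\le k\le n^{1/10}$, $\Var(N_k)\prec n^{3/4}$.
\end{lemma}

\begin{proof}
Put $\rho=n^{-9/20+\epsilon}$. By Lemma \ref{lem:level}(a), w.o.p.\ all arcs of level at most $k+1$ have $L_i\le\rho$. By Lemma \ref{lem:count}, any point lies in $\prec n\rho^2$ gaps of length at most $\rho$. Thus, w.o.p., deleting $A_1$ changes $N_k$ only if $L_1\le\rho$ or $|A_1|\le\rho$, and it then changes $N_k$ by $\prec n\rho^2$. The Efron--Stein inequality gives $\Var(N_k)\prec n\rho\,(n\rho^2)^2=n^{3/4+5\epsilon}$.
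\end{proof}

For the smallest degrees, fix a small constant $\gamma\in(0,1/20)$, to be specified in Section \ref{sec:bulk}. Let
\[
\cL=\{k:|k-n/2|\le n^{1/2+\gamma}\},\qquad t_1=1-n^{-1/4}.
\]
Let $V(t)$ be the number of arcs that do not contain the point $t$, made right-continuous. It is adapted. Put $G_k=\Leb\{t\in[0,1]:V(t)>k\}$.

\begin{lemma}\label{lem:layer}
For $k\in\cL$, $|\Lambda_k(t_1)-G_k|\prec n^{-1/4+\gamma}$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:comp}(i), it suffices to estimate $K_k(t_1)$. We have $|1-\ell_k|\le Cn^{-1/2+\gamma}$. Hence, w.o.p., no arc of type 2 reaches level $k$ by time $t_1$. Also, an arc of type 1 can be at level $k$ only within time $\rho=C'n^{-1/2+\gamma}$ of its opening.

An arc of type 1 opens at level $V(S_i-)-1$. So the arcs with $\tau_{ik}\le t_1$ are those of type 1 with $S_i\le t_1$ and $V(S_i-)>k$, apart from some with $T_i-S_i\le\rho$ or $t_1-\rho\le S_i\le t_1$. There are $\prec n\rho$ exceptions, each of weight $O(n^{-3/4})$. For the other arcs, replacing $\lambda_k/(1-\tau_{ik})$ by $1/(1-S_i)$ has relative error $O(\rho n^{1/4})$, and their total weight is $\prec1$. Therefore
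\[
K_k(t_1)=\sum_{i\text{ of type 1},\ S_i\le t_1}\frac{\mathbf 1\{V(S_i-)>k\}}{n(1-S_i)}+O_\prec(n^{-1/4+\gamma}).
\]
For $t\le t_1$, Lemma \ref{lem:count} shows that arcs of type 1 open at total rate $n(1-t)(1+O_\prec(n^{-1/4}))$. The compensator of the sum is thus $G_k+O_\prec(n^{-1/4})$. The compensated sum has jumps at most $n^{-3/4}$ and predictable variation $\prec1/n$, so it is $\prec n^{-1/2}$ by (M2).
\end{proof}

\section{Test for Randomness}\label{sec:test}

\subsection{Decomposition of the Statistic}

All our constants are expressed through $g(x)=E\sqrt{\Poi(x)}$. Put
\[
b(\ell)=\frac2\ell-\frac{2g(1/\ell)}{\sqrt\ell},\qquad\psi(\ell)=\frac{2g'(1/\ell)}{\sqrt\ell},\qquad v(x)=x-g(x)^2-xg'(x)^2 .
\]
For $P=\Poi(x)$ we have $\mathrm{Cov}(\sqrt P,P)=xg'(x)$. Hence $b(1/x)=E(\sqrt P-\sqrt x)^2\in(0,1]$ and $v(x)=\Var(\sqrt P-g'(x)P)>0$. Define
\begin{gather}
q=\int_0^1\ell\,b(\ell)\,d\ell,\qquad\sigma^2=4\int_0^1v(1/\ell)\,d\ell,\label{eq:const}\\
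\beta=\sqrt2+\sum_{k\ge0}\Bigl(\sqrt{\nu_k}-\bigl(\sqrt{2k+4}-\sqrt{2k+2}\bigr)^{1/2}\Bigr)^2,\label{eq:beta}\\
f(y)=(1-y)\int_{1-y}^1\frac{\psi(\ell)}{\ell^2}\,d\ell-\psi(y),\qquad0<y<1.\label{eq:f}
\end{gather}
The terms of the series are $O(k^{-5/2})$. For a bounded measurable function $w$ on $[0,1]$, let $G_w(u)=\Leb\{t:w(t)>u\}$ and
\begin{equation}\label{eq:Psi}
\Psi(w)=2\int_{-\infty}^0\bigl[g(1)-g(G_w(u))\bigr]\,du .
\end{equation}

\begin{lemma}\label{lem:g}
The function $g$ is strictly increasing and concave. The functions $\psi$ and $b$ extend smoothly to $[0,2]$, with $\psi(0)=1$. The function $f$ is bounded, and $\Psi$ is Lipschitz in the supremum norm.
\end{lemma}

\begin{proof}
From $\sqrt j=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-js})s^{-3/2}\,ds$ we obtain
\[
g'(x)=\frac1{2\sqrt\pi}\int_0^1\frac{y\,e^{-xy}}{(1-y)|\log(1-y)|^{3/2}}\,dy,
\]
which is positive and decreasing. Apply Watson's lemma to this integral and its derivatives. It shows that $2\sqrt xg'(x)$ has an asymptotic expansion $1+1/(8x)+\cdots$ in powers of $1/x$, which may be differentiated termwise. This proves the claims about $\psi$, and hence about $f$. Since $b\le1$, we have $\sqrt x-g(x)\to0$ as $x\to\infty$. Integrating $g'$ then gives $b(\ell)=\ell^{-1}\int_1^\infty(\psi(\ell/u)-1)u^{-1/2}\,du$, which is smooth. Finally, $\Psi$ is nonincreasing in $w$, and adding a constant $z$ to $w$ changes it by at most $2g(1)|z|$.
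\end{proof}

Let $a=1-\psi$, and put
\[
h_k(j)=(\sqrt j-\sqrt{\mu_k})^2,\qquad b_k=Eh_k(\Poi(\mu_k)),\qquad\tilde h_k(j)=h_k(j)-b_k-a(\ell_k)(j-\mu_k).
\]
Then
\begin{equation}\label{eq:dec}
Q_n=\sum_kb_k+\sum_ka(\ell_k)(N_k-\mu_k)+\sum_k\tilde h_k(N_k).
\end{equation}
Write $\nabla h(j)=h(j+1)-h(j)$, so that $\frac d{dx}Eh(\Poi(x))=E\nabla h(\Poi(x))$. We have $|\nabla\tilde h_k|\le C(1+\sqrt{\mu_k})$. For $0\le k\le n/2-2$, the function $\tilde h_k$ is the residual of $h_k$ after linear regression on $P_k$, and
\begin{equation}\label{eq:orth}
E\tilde h_k(P_k)=E\nabla\tilde h_k(P_k)=0,\qquad E\tilde h_k(P_k)^2=4\lambda_kv(\lambda_k)\le5 .
\end{equation}
The last bound follows from $h_k(j)\le(j-\lambda_k)^2/\lambda_k$. For a function $\varphi$ of an arc, write $\Gn\varphi=n^{-1/2}\sum_i(\varphi(A_i)-E\varphi(A_i))$.

\begin{lemma}\label{lem:lin}
The first two sums in \eqref{eq:dec} add up to $nq+\sqrt n\,\Gn[f(L)-\psi(1)L]+o_P(\sqrt n)$.
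\end{lemma}

\begin{proof}
We have $n\ell_k|I_k|=1$ and $n\sum_k|I_k|^2=O(\log n)$. Comparing sums with integrals gives $\sum_kb_k=nq+O(\log n)$ and $\sum_ka(\ell_k)\mu_k=n\int_0^1a+O(\log n)$.

W.o.p., $\sum_ka(\ell_k)N_k=\sum_ia(\ell_{D_i})$. By \eqref{eq:ell} and Lemma \ref{lem:level}(a),
\[
\ell_{D_i}-L_i=\frac{D_i-(n-1)L_i^2/2}{nL_i}+O_\prec\Bigl(\frac1{nL_i}\Bigr).
\]
Since $\sum_i1/(nL_i)=O_P(\log n)$, Taylor's formula gives
\[
\sum_ia(\ell_{D_i})=\sum_ia(L_i)+\frac1n\sum_{i\ne j}\frac{a'(L_i)}{L_i}\Bigl(\mathbf 1\{A_i\cap A_j=\emptyset\}-\frac{L_i^2}2\Bigr)+o_P(\sqrt n).
\]
The kernel of the double sum is square integrable, and it has mean zero given $A_i$. A uniformly rotated gap of length $\ell$ contains $A_j$ with probability $(\ell-1+L_j)_+$. So the conditional mean of the kernel given $A_j$ is $f_1(L_j)-Ef_1(L_j)$, where
\[
f_1(y)=\int_{1-y}^1a'(\ell)\,\frac{\ell-1+y}\ell\,d\ell .
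\]
By the Hoeffding decomposition, the second term of the expansion is $\sqrt n\,\Gn f_1(L)+O_P(1)$. Integration by parts gives $a(y)+f_1(y)=1+f(y)-\psi(1)y$.
\end{proof}

\subsection{Extreme Degrees}

Put $\delta=n^{-\gamma}$ and $\cK=\{k:\delta\le\ell_k\le1-\delta\}$. Let $W_n(t)=(V(t)-n/2)/\sqrt n$.

\begin{proposition}\label{prop:edge}
We have
\[
\sum_{k\notin\cK}\tilde h_k(N_k)=\sqrt n\,\bigl[\beta+\psi(1)\,\Gn L+\Psi(W_n)\bigr]+o_P(\sqrt n).
\]
\end{proposition}

\begin{proof}
W.o.p., the levels above $\cL$ have $N_k=\mu_k=0$ and contribute nothing. We split the other levels into four ranges.

\medskip\noindent\textbf{Case I:} $-1\le k\le n^{1/10}$. Since $|a(\ell)|\le C\ell$, Lemma \ref{lem:mean} shows that replacing $\tilde h_k$ by $h_k$ changes the sum by $O_P(n^{1/10})$. The level $k=-1$ contributes $\mu_{-1}=\sqrt{2n}$. By Lemmas \ref{lem:mean} and \ref{lem:top},
\[
E\sum_{0\le k\le n^{1/10}}\bigl(\sqrt{N_k}-\sqrt{EN_k}\bigr)^2\le\sum_{0\le k\le n^{1/10}}\frac{\Var(N_k)}{EN_k}\prec n^{2/5}.
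\]
Here $EN_k=\nu_k\sqrt n(1+O(1/n))$ and $\mu_k=\sqrt n(\sqrt{2k+4}-\sqrt{2k+2})$. By the triangle inequality in $\ell^2$, this range contributes $\beta\sqrt n+o_P(\sqrt n)$.

\medskip\noindent\textbf{Case II:} $k>n^{1/10}$ and $\ell_k<\delta$. Now $\lambda_k>n^\gamma$, so $P_k\ge\lambda_k/2$ w.o.p.\ and $h_k(P_k)\prec1$. We have
\[
|h_k(N_k)-h_k(P_k)|\le(\sqrt{N_k}-\sqrt{P_k})^2+2|\sqrt{N_k}-\sqrt{P_k}|\sqrt{h_k(P_k)} .
\]
The second bound in Theorem \ref{thm:poisson}(i) therefore gives
\[
|\tilde h_k(N_k)-\tilde h_k(P_k)|\prec|N_k-P_k|\bigl(\lambda_kn^{-1/2}+\lambda_k^{-1/2}\bigr).
\]
By the first bound there, the expected sum of these differences is
\[
\prec\sqrt n\sum_kk^{-1}\bigl(k^{-1/2}+(k/n)^{1/4}\bigr)\le C\sqrt n\,(n^{-1/20}+\delta^{1/2}).
\]
By \eqref{eq:orth}, the sum of the $\tilde h_k(P_k)$ is centered with variance $O(n\delta^2)$. This range contributes $o_P(\sqrt n)$.

\medskip\noindent\textbf{Case III:} $\ell_k>1-\delta$ and $k<n/2-n^{1/2+\gamma}$. There are $O(n\delta)$ such levels, and $|\nabla\tilde h_k|\le C$. Replacing $N_k$ by $P_k$ has expected cost $\prec\delta\sqrt n$. The resulting sum is centered with variance $O(n\delta)$. This range also contributes $o_P(\sqrt n)$.

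\medskip\noindent\textbf{Case IV:} $k\in\cL$. Again $|\nabla\tilde h_k|\le C$. By Lemma \ref{lem:mean}, replacing $N_k$ by $N_k(t_1)=\Pi_k(\Lambda_k(t_1))$ has expected cost $O(n^{1/4+\gamma})$.

Put $\theta=n^{-1/8}$ and $\phi_k(x)=E\tilde h_k(\Poi(x))$. Simultaneously for all intervals $\mathcal B\subset\cL$ and integers $0\le j\le1/\theta$, Bernstein's inequality gives
\begin{gather*}
\sum_{k\in\mathcal B}\bigl[\tilde h_k(\Pi_k(j\theta))-\phi_k(j\theta)\bigr]\prec\sqrt{|\mathcal B|},\\
\sum_{k\in\mathcal B}\bigl[\Pi_k((j+2)\theta)-\Pi_k((j-1)_+\theta)\bigr]\prec1+\theta|\mathcal B| .
\end{gather*}
Since $G_k$ is monotone in $k$, the set of $k$ with $j\theta\le G_k<(j+1)\theta$ is an interval. Apply the two bounds to these intervals. By Lemma \ref{lem:layer}, $|\Lambda_k(t_1)-G_k|\le\theta$ w.o.p. Hence
\[
\sum_{k\in\cL}\bigl[\tilde h_k(N_k(t_1))-\phi_k(G_k)\bigr]\prec\sqrt{|\cL|/\theta}+\theta|\cL|+1/\theta\prec n^{3/8+\gamma}.
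\]
For $x\in[0,1]$, up to an error $O(n^{-1/2+\gamma})$,
\[
\phi_k(x)=\begin{cases}2[g(1)-g(x)]-\psi(1)(1-x),&k\le n/2-2,\\ \psi(1)x,&k\ge n/2-1.\end{cases}
\]
At most one level is not covered, and it contributes $O(1)$. Now $G_k=G_{W_n}((k-n/2)/\sqrt n)$, and $\sup|W_n|<n^\gamma$ w.o.p. By monotonicity, replacing the sum over $k$ by an integral over $\mathbb R$ costs $O(1)$. We get
\[
\sum_{k\in\cL}\phi_k(G_k)=\sqrt n\Bigl[\Psi(W_n)+\psi(1)\Bigl(\int_0^\infty G_{W_n}-\int_{-\infty}^0(1-G_{W_n})\Bigr)\Bigr]+O_P(n^{2\gamma}).
\]
The difference of the two integrals equals $\int_0^1W_n=\Gn L$.
\end{proof}

\subsection{Intermediate Degrees}\label{sec:bulk}

On $\cK$, the error in Theorem \ref{thm:poisson} is as large as the fluctuations we are looking for, so we must find cancellation in it. In this subsection $k\in\cK$ and $t\le t^*:=1-n^{-2/3}$. We write $X\lesssim Y$ for $X\prec\delta^{-C}Y$, where $C$ does not depend on $\gamma$. Only finitely many such constants occur. We choose $\gamma$ so small that all of them satisfy $C\gamma<1/200$.

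Let $\Delta$ denote a jump. There are $\prec n(1-t)$ pending endpoints at time $t$, and hence $\prec n(1-t)$ open arcs. The results of Section \ref{sec:rcag} give
\begin{gather}
|K_k(t)-\bar\Lambda_k(t)|+|\Lambda_k(t)-\bar\Lambda_k(t)|\prec\delta^{-2}n^{-1/3},\qquad m_k(t)+N_k+K_k(t)\lesssim1,\label{eq:B1}\\
\Delta K_k(t)\lesssim\frac1{n(1-t)},\qquad\sum_k\Delta K_k(t)\lesssim1,\qquad\sum_{\text{endpoints }z}\frac1{n(1-z\wedge t^*)}\prec1.\label{eq:B2}
\end{gather}

Define $U_k(j,x)=\sum_{p\ge0}x^p\nabla^p\tilde h_k(j)/p!$, with $\nabla$ acting on $j$. Then $\partial_xU_k=\nabla U_k$, and $U_k(j,x)=E\tilde h_k(j+\Poi(x))$ for $x\ge0$. For $x\ge-1$ and $p=1,2,3$, we have $|\nabla^pU_k(j,x)|\le C\delta^{-1/2}$. Put
\[
\eta_k(t)=\nabla U_k\bigl(N_k(t),(\lambda_k-K_k(t))\vee(-1)\bigr),\qquad
\eta_k^0(t)=\nabla U_k\bigl(\Pi_k(\bar\Lambda_k(t)),\lambda_k-\bar\Lambda_k(t)\bigr),
\]
and set both to zero for $k\notin\cK$. By \eqref{eq:B1}, w.o.p.\ the truncation at $-1$ has no effect. For $s\le t$,
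\begin{equation}\label{eq:etavar}
|\eta_k(t)-\eta_k(s)|\le C\delta^{-1/2}\bigl(N_k(t)-N_k(s)+K_k(t)-K_k(s)\bigr).
\end{equation}

The first lemma gives cancellation over consecutive levels.

\begin{lemma}\label{lem:canc1}
For fixed $t$, and simultaneously for all intervals $\mathcal B$ of levels,
\[
\sum_{k\in\mathcal B}|\eta_k(t)-\eta_k^0(t)|\lesssim1+|\mathcal B|n^{-1/3}.
\]
If $|\mathcal B|\le n^{2/3}$, then $\sum_{k\in\mathcal B}\eta_k(t)\lesssim\sqrt{|\mathcal B|}$.
\end{lemma}

\begin{proof}
Put $\omega=\delta^{-3}n^{-1/3}$. By \eqref{eq:B1}, w.o.p.,
\[
|\eta_k(t)-\eta_k^0(t)|\le C\delta^{-1/2}\bigl[\omega+\Pi_k(\bar\Lambda_k(t)+\omega)-\Pi_k((\bar\Lambda_k(t)-\omega)_+)\bigr].
\]
The Poisson increments are independent, which proves the first claim. The variables $\eta_k^0(t)$ are independent and bounded by $C\delta^{-1/2}$, and they are centered by \eqref{eq:orth}. Hoeffding's inequality gives the second claim.
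\end{proof}

The next lemma gives cancellation over the open arcs. Given weights $w_i$ on these arcs, list the arcs by type and then by opening time, and let $\TV(w)$ be the total variation of the resulting sequence.

\begin{lemma}\label{lem:canc2}
Fix $t\le1-n^{-1/10}$. There is a random variable $\Sigma(t)$ with $E\Sigma(t)^2\lesssim n^{2-1/20}$ such that, simultaneously for all weights,
\[
\sum_{i\text{ open}}w_i\,\eta_{D_i(t)}(t)\lesssim\Sigma(t)\max_i|w_i|+n^{2/5}\,\TV(w).
\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\lceil n^{3/5}\rceil$ equal intervals. A \textit{class} consists of the arcs of one type that open in one of these intervals, so it has $\prec n^{2/5}$ members. For a class $J$, let $\Sigma_J$ be the sum of $\eta_{D_i(t)}(t)$ over its open members. Put $\Sigma(t)=\sum_J|\Sigma_J|$. Replacing the weights in each class by one of their values proves the displayed bound. It remains to estimate $E\Sigma(t)^2$.

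Let $s=(t-n^{-1/10})_+$, and define
\[
\Sigma_J'=\sum_{i\in J,\ \text{open at }s}\mathbf 1\{T_i>t\}\,\eta_{D_i(t)}(s).
\]
There are $\prec n^{9/10}$ endpoints in $(s,t]$. So \eqref{eq:B1}, \eqref{eq:B2} and \eqref{eq:etavar} give $\sum_J|\Sigma_J-\Sigma_J'|\lesssim n^{9/10}$.

Condition on $\cF_s$. We work on the $\cF_s$-measurable event, of overwhelming probability, on which Lemma \ref{lem:count} holds for the counts known at time $s$ and the second bound of Lemma \ref{lem:canc1} holds at time $s$. Expand $(\Sigma_J')^2$ as a sum over pairs $(i,i')$. There are $\prec n^{7/10}$ pairs with $|S_i-S_{i'}|<n^{-7/10}$, and each contributes $\lesssim1$.

Take any other pair, with $S_i<S_{i'}$. Let $\mathcal S$ be the set of arcs of the opposite type that opened in $(S_i,S_{i'})$ and are still open at time $s$. Then
\[
\tfrac12n^{3/10}(1-s)\le|\mathcal S|\prec n^{2/5}.
\]
The number $\zeta$ of these arcs that close by time $t$ is binomial with success probability $n^{-1/10}/(1-s)\le1/2$. Its variance is therefore at least $cn^{1/5}$.

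Now condition also on all arcs outside $\mathcal S$, which does not affect the law of $\zeta$. This fixes $T_i$ and $T_{i'}$. For a pair of type 1, \eqref{eq:D1} shows that $D_i(t)$ is fixed and that $D_{i'}(t)$ is a constant minus $\zeta$. For a pair of type 2, \eqref{eq:D2} shows that $D_{i'}(t)$ is fixed and that $D_i(t)$ is a constant plus $\zeta$.

In both cases the remaining level has a unimodal mass function $p$ with $\max p\le Cn^{-1/10}$. The sets $\mathcal B_y=\{k:p_k>y\}$ are intervals of length at most $|\mathcal S|+1\le n^{2/3}$, and $\int_0^\infty|\mathcal B_y|\,dy=1$. By Lemma \ref{lem:canc1} and the Cauchy--Schwarz inequality,
\[
\sum_kp_k\eta_k(s)=\int_0^{\max p}\sum_{k\in\mathcal B_y}\eta_k(s)\,dy\lesssim\int_0^{\max p}\sqrt{|\mathcal B_y|}\,dy\le\sqrt{\max p}\le Cn^{-1/20}.
\]
There are $\prec n^{4/5}$ such pairs, so $E(\Sigma_J')^2\lesssim n^{3/4}$. Minkowski's inequality gives $(E\Sigma(t)^2)^{1/2}\lesssim n^{9/10}+n^{3/5+3/8}\lesssim n^{39/40}$.
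\end{proof}

These two lemmas reduce the sum over $\cK$ to the martingale
\[
\cN=\sum_{k\in\cK}\int_0^{t^*}\eta_k(t-)\,d(N_k-\Lambda_k)(t).
\]

\begin{proposition}\label{prop:bulk}
We have $\sum_{k\in\cK}\tilde h_k(N_k)=\cN+o_P(\sqrt n)$.
\end{proposition}

\begin{proof}
Only $\prec n^{1/3}$ arcs close after $t^*$, so replacing $N_k$ by $N_k(t^*)$ costs $\lesssim n^{1/3}$ in total. Let $u_k(t)=U_k(N_k(t),\lambda_k-K_k(t))$. This is a pure jump process, and $u_k(0)=0$ by \eqref{eq:orth}.

\medskip\noindent\textbf{Step 1: the terminal value.} Put $x_k=\lambda_k-K_k(t^*)$, which is $\lesssim n^{-1/3}$. Taylor's formula gives
\[
\sum_k\tilde h_k(N_k(t^*))=\sum_ku_k(t^*)-\sum_kx_k\eta_k(t^*)+O_\prec(\delta^{-C}n^{1/3}).
\]
For each arc $i$, the function $k\mapsto\mathbf 1\{\tau_{ik}\le t^*\}/(1-\tau_{ik})$ is monotone on an interval and zero outside it. It is at most $1/(1-T_i\wedge t^*)$. By \eqref{eq:B2} and the monotonicity of $\lambda_k$, the sequence $(x_k)$ has total variation $\lesssim1$. Split $\cK$ into $O(n^{1/3})$ intervals of length at most $n^{2/3}$, and sum by parts on each. Lemma \ref{lem:canc1} gives
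\[
\sum_kx_k\eta_k(t^*)\lesssim n^{1/3}\bigl(n^{1/3}\max_k|x_k|+1\bigr)\lesssim n^{1/3}.
\]

\medskip\noindent\textbf{Step 2: the jumps.} W.o.p., at every endpoint,
\[
\Delta u_k=\eta_k(t-)(\Delta N_k-\Delta K_k)+O\bigl(\delta^{-1/2}\Delta K_k(\Delta K_k+\Delta N_k)\bigr).
\]
By \eqref{eq:B2}, the errors sum to $\lesssim1/(n(1-t))$ at each endpoint, and to $\lesssim1$ in all. Using \eqref{eq:flux}, we obtain $\sum_ku_k(t^*)=\cN-\mathcal E+\mathcal E'+O_\prec(\delta^{-C})$, where
\[
\mathcal E=\sum_k\int_0^{t^*}\eta_k(t-)\,dM_k(t),\qquad
\mathcal E'=\int_0^{t^*}\sum_{i\text{ open}}e_i(t)\,\eta_{D_i(t)}(t)\,\frac{dt}{1-t}.
\]

\medskip\noindent\textbf{Step 3: the two remainders.} Put $t_2=1-n^{-1/40}$. When a given endpoint arrives at time $t$, the martingale $\mathcal E$ jumps by
\[
\frac1{n(1-t)}\sum_i\lambda_{D_i(t-)}\,\eta_{D_i(t-)}(t-),
\]
where the sum is over the arcs moved by that endpoint whose level is in $\cK$. This is always $\lesssim1$. These arcs are consecutive in our list, and $\lambda_{D_i}\le1/\delta$ is monotone along them. So for fixed $t\le t_2$, Lemma \ref{lem:canc2} bounds every possible jump by $\lesssim(\Sigma(t)+n^{2/5})/(n(1-t))$. Endpoints arrive at total rate $\prec n$. Hence
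\[
E\mathcal E^2=E\langle\mathcal E\rangle\lesssim n(1-t_2)+n\int_0^{t_2}\frac{n^{-1/20}}{(1-t)^2}\,dt\lesssim n^{39/40}.
\]

For $\mathcal E'$, take the weights $e_i(t)\mathbf 1\{D_i(t)\in\cK\}$. By Lemma \ref{lem:level}(b), they are $\lesssim(n(1-t))^{-1/2}$. Their total variation is $\lesssim1$, because $R_i/(n(1-t))$ and $\lambda_{D_i}$ are monotone within each type and are $\lesssim1$ on the arcs concerned. Use Lemma \ref{lem:canc2} before $t_2$, and the bound on the number of open arcs after $t_2$. This gives
\[
E|\mathcal E'|\lesssim\int_0^{t_2}\Bigl(\frac{n^{39/40}}{\sqrt{n(1-t)}}+n^{2/5}\Bigr)\frac{dt}{1-t}+\int_{t_2}^1\sqrt{\frac n{1-t}}\,dt\lesssim n^{1/2-1/80}.
\]
By the choice of $\gamma$, all the error terms are $o_P(\sqrt n)$.
\end{proof}

\begin{proposition}\label{prop:clt}
For any square integrable functions $\varphi_1,\dots,\varphi_r$ of an arc, the vector $(\cN/\sqrt n,\Gn\varphi_1,\dots,\Gn\varphi_r)$ converges to a centered normal vector. Its first coordinate has variance $\sigma^2$ and is independent of the others.
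\end{proposition}

\begin{proof}
We have $\langle\cN\rangle=\sum_k\int_0^{t^*}\eta_k^2\,d\Lambda_k$. By \eqref{eq:B1} and \eqref{eq:etavar}, each $\eta_k^2$ has total variation $\lesssim1$ in time. Integration by parts therefore replaces $\Lambda_k$ by $\bar\Lambda_k$ at total cost $\lesssim n^{2/3}$. Since $\bar\Lambda_k'\le2/\delta$, Lemma \ref{lem:canc1} then replaces $\eta_k$ by $\eta_k^0$ at expected cost $\lesssim n^{2/3}$. Extending the integrals to time 1 costs $\lesssim n^{1/3}$.

The variables $\int_0^1(\eta_k^0)^2\,d\bar\Lambda_k$ are independent and bounded by $C\delta^{-2}$. Their means are $E\tilde h_k(P_k)^2$, by the isometry applied to
\[
\tilde h_k(P_k)=\int_0^1\eta_k^0(t-)\,d\bigl[\Pi_k(\bar\Lambda_k(t))-\bar\Lambda_k(t)\bigr].
\]
By \eqref{eq:orth}, $n^{-1}\sum_kE\tilde h_k(P_k)^2=4\sum_kv(\lambda_k)|I_k|\to\sigma^2$. Hence $\langle\cN\rangle/n\to\sigma^2$ in probability.

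Now let $\varphi$ be a polynomial on each of the two triangles, and put
\[
M^\varphi(t)=\sum_i\bigl(E[\varphi(A_i)\mid\cF_t]-E\varphi(A_i)\bigr).
\]
To start this martingale at zero, extend time to $[-1,1]$ and disclose the types at independent uniform times in $(-1,0)$. Then $M^\varphi$ is a sum of $n$ i.i.d.\ bounded martingales with no common jumps. So $\langle M^\varphi\rangle_1/n\to\Var\,\varphi(A_1)$ in probability.

If the open arc $i$ closes at time $t$, then $M^\varphi$ jumps by
\[
w_i(t)=\varphi(S_i,t)-\frac1{1-t}\int_t^1\varphi(S_i,u)\,du,
\]
where $\varphi$ is the polynomial for the type of $i$. These weights are bounded and Lipschitz in $S_i$, uniformly in $t$. Splitting the integral at $t_2$ as before, Lemma \ref{lem:canc2} gives
\[
E|\langle\cN,M^\varphi\rangle|=E\Bigl|\int_0^{t^*}\sum_{i\text{ open}}w_i(t)\,\eta_{D_i(t)}(t)\,\frac{dt}{1-t}\Bigr|\lesssim n^{39/40}.
\]
The jumps of $\cN$ are $O(\delta^{-1/2})$. Applying (M3) to linear combinations of $\cN$ and $M^\varphi$ proves the result for such $\varphi$. These functions are dense in $L^2$, and $E(\Gn\varphi)^2\le E\varphi(A_1)^2$, so the general case follows.
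\end{proof}

\subsection{Null Distribution}

We can now identify the limit. Take the following three objects to be independent:
\begin{itemize}
\item a standard normal variable $Z$;
\item a standard Brownian bridge $B$ on $[0,1]$;
\item a centered normal pair $(X,Y)$ with the covariance matrix of $(f(L),L)$, where $L$ is uniform on $(0,1)$.
\end{itemize}
Put
\[
W(t)=Y+\sqrt2\Bigl(B(t)-\int_0^1B(u)\,du\Bigr).
\]
The centered bridge here is the process underlying the statistic of \citet{Wat}.

\begin{theorem}\label{thm:main}
Let the $2n$ observations be independent with a common continuous circular distribution. With $q,\sigma,\beta,f,\Psi$ as in \eqref{eq:const}--\eqref{eq:Psi},
\[
\sqrt n\,\bigl(\sqrt2\,HD-q\bigr)\ \xrightarrow{d}\ \xi:=\beta+\sigma Z+X+\Psi(W).
\]
The law of $\xi$ has a positive density and is not normal.
\end{theorem}

\begin{proof}
Combine \eqref{eq:dec}, Lemma \ref{lem:lin}, and Propositions \ref{prop:edge} and \ref{prop:bulk}. The two multiples of $\Gn L$ cancel, leaving
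\[
\frac{Q_n-nq}{\sqrt n}=\beta+\frac{\cN}{\sqrt n}+\Gn f(L)+\Psi(W_n)+o_P(1).
\]
Write $\{\cdot\}$ for the fractional part. Unless $t$ is an endpoint,
\[
\mathbf 1\{t\notin A_i\}=L_i+\{\Phi_i-t\}-\{\Theta_i-t\}.
\]
Moreover, $\Gn\{\Phi-t\}$ is the empirical process of the $\Phi_i$ minus its integral over $[0,1]$, and the same holds for the $\Theta_i$. By Donsker's theorem, $W_n$ is asymptotically tight in the supremum norm, with continuous limit points. The variables $L_i,\Theta_i,\Phi_i$ are pairwise independent, so the Gaussian limits of their empirical processes are independent. Proposition \ref{prop:clt} now gives
\[
\bigl(\cN/\sqrt n,\ \Gn f(L),\ W_n\bigr)\xrightarrow{d}(\sigma Z,X,W).
\]
Since $\Psi$ is continuous, the convergence to $\xi$ follows from \eqref{eq:Q}. The density is positive because $\sigma>0$ and $Z$ is independent of the other terms.

By concavity, $g(1)-g(x)\ge g'(1)(1-x)$. Hence, for every $z\in[0,2g'(1)]$,
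\[
\Psi(W)\ge2g'(1)\int_0^1\max(-W(t),0)\,dt\ge-zY .
\]
Thus $\xi\ge\beta+\sigma Z+X-zY$ almost surely. If one normal variable is almost surely at least another, their variances are equal, as one sees by comparing both tails. So if $\xi$ were normal, $\Var(X-zY)$ would be constant for $z$ in an interval. This is impossible, because it is a quadratic in $z$ with leading coefficient $\Var(Y)=1/12$.
\end{proof}

\begin{corollary}\label{cor:thr}
Let $0<\alpha<1$, and let $\xi_\alpha$ be the upper $\alpha$-quantile of $\xi$. The upper $\alpha$-quantile of $HD$ under randomness is
\[
C_\alpha=\frac1{\sqrt2}\Bigl(q+\frac{\xi_\alpha}{\sqrt n}\Bigr)+o(n^{-1/2}).
\]
The test that rejects when $\sqrt n(\sqrt2\,HD-q)>\xi_\alpha$ has size tending to $\alpha$, uniformly over continuous circular distributions.
\end{corollary}

\begin{proof}
The distribution function of $\xi$ is continuous and strictly increasing, so the quantiles converge. The null law of $HD$ is the same for all continuous distributions.
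\end{proof}

\section{Numerical Values}\label{sec:num}

Integrating the series for $g$ termwise gives
\[
q=2-2\sum_{j\ge1}\frac{\sqrt j}{j!}\int_1^\infty x^{j-5/2}e^{-x}\,dx\approx0.211 .
\]
Numerical evaluation of \eqref{eq:const} and \eqref{eq:beta} gives $\sigma\approx0.37$ and $\beta\approx1.57$. None of the proofs uses these approximations. In particular, $HD$ tends to $q/\sqrt2\approx0.149$ under randomness, and not to zero.

The usual Hellinger distance is $H=(Q_n/2n)^{1/2}$, which defines the same test as $HD$. By the delta method,
\[
\sqrt n\,\bigl(H-\sqrt{q/2}\bigr)\xrightarrow{d}\xi/\sqrt{8q},\qquad\sqrt{q/2}\approx0.325 .
\]
The 5\% thresholds tabulated by \citet{GL} fall slowly to $0.345$ at $8000$ observations, so they appear to be on the scale of $H$. We compare only the leading order. The constant $\beta$ depends on how an implementation treats the highest degrees: the impossible degree $n$, which the formula for $HD$ includes, contributes $\sqrt2$ by itself.

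\section{Concluding Remarks}\label{sec:conc}

We have refined the limiting degree law of an RCAG to a joint description of the individual degree counts, and we have derived the asymptotic null distribution of the RCAG-DD statistic. The terms of the limit have separate origins. The shift $\beta$ comes from the largest degrees, and $\sigma Z$ from the ties among intermediate degrees. The term $X$ comes from the empirical distribution of the arc lengths, and $\Psi(W)$ from the smallest degrees. One table of quantiles of $\xi$ gives asymptotically correct thresholds for all sample sizes.

We have not obtained a rate of convergence in Theorem \ref{thm:main}, and we have not studied its accuracy in small samples, where simulated thresholds remain preferable. The behavior of the statistic under alternatives close to independence is also open.

\end{document}
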